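# The Iteration Complexity of Search-based Policy Iteration with Sampled Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Search-based policy iteration samples a few actions from the current policy, searches over them, and distills the outcome into the next policy. Existing guarantees for this loop concern one search or one improvement step. We study the whole loop with a fixed number $m$ of sampled actions and exact distillation, and count the iterations needed to match $n$ steps of exact policy iteration. Even with exact values, distilling the best candidate can take a tower of $n-1$ exponentials. Distilling visit counts under progressive widening can take exponentially many iterations at every large search budget. For the best rank-based improvement operator, the worst-case count is $\exp(\Theta(n/m^2+\sqrt{n/m}))$, up to polynomial factors. More generally, no fixed rule for weighting the candidates by their values attains the guarantee of approximate policy iteration, even with polynomial losses, unless $m$ is nearly linear in the horizon. Drawing one candidate from the initial policy removes the obstruction. Three candidates then give geometric convergence in arbitrary state and action spaces, with an iteration count that is optimal up to a constant.

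## 1 Introduction

"RL + Search" methods use a planner as the improvement step of policy iteration (Anthony et al., 2017; Silver et al., 2018). In continuous control, the planner cannot enumerate actions, so it searches over samples from the current policy (Hubert et al., 2021). Chen et al. (2024) bring this design to offline model-based RL. Their planner, Continuous BAMCP, searches a Bayes-adaptive MDP by progressive widening, and their BA-MCTS-SL algorithm trains the next policy on the visit counts.

Their consistency theorem concerns a single search with a growing budget. It assumes *policy regularity*: the policy that proposes actions gives enough probability to near-optimal ones. Training, however, uses a small fixed budget, and the proposal is the output of earlier searches. **The loop can destroy the regularity that its planner needs.** An optimal action looks poor until its continuation has been learned. In the meantime, distillation makes that action rare, and the search must later find it again.

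This paper determines what that feedback costs. The contributions are:

1. Tower and exponential lower bounds for common distillation targets.
2. The optimal iteration complexity of rank-based search, with matching bounds in the exponent.
3. A lower bound for every fixed rule that weights self-proposed candidates by their values.
4. An optimal guarantee for a three-candidate loop that needs regularity only at initialization.

## 2 Background

Consider an MDP with measurable state and action spaces, rewards in $[0,1]$, and horizon $H=1/(1-\gamma)\ge4$. Values are normalized to $[0,1]$:
$$Q^\pi(s,a)=(1-\gamma)r(s,a)+\gamma\,\mathbb E[V^\pi(s')\mid s,a].$$
Policies and value functions are assumed measurable. A Bayes-adaptive MDP is such an MDP on information states. After rescaling rewards, so is the pessimistic version of Chen et al. (2024).

For policies $\pi_0,\pi_1,\dots$, write $V_k=V^{\pi_k}$, $Q_k=Q^{\pi_k}$ and
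$$\mathrm{err}_k=\sup_s\,(V^*(s)-V_k(s)).$$
A critic $(\hat Q_k)$ is **$\zeta$-accurate** if $\|\hat Q_k-Q_k\|_\infty\le\zeta$ for all $k$. It is **exact** if $\zeta=0$. Policy iteration that is greedy for such a critic satisfies (Bertsekas & Tsitsiklis, 1996)
$$\mathrm{err}_k\le\gamma^k+2H^2\zeta.\tag{1}$$

An **instance** is an MDP together with an initial policy. It has **coverage $(\theta,\Delta)$** if, at every state,
$$\pi_0(G_s\mid s)\ge\theta,\qquad G_s=\{a:Q^*(s,a)\ge V^*(s)-\Delta\}.$$
Coverage $\theta$ means coverage $(\theta,0)$. Policy regularity, imposed on $\pi_0$, is coverage $(\min\{1,\theta\Delta^\nu\},\Delta)$ for all $\Delta>0$ and a fixed exponent $\nu$.

## 3 Related Works

**Search as policy improvement:** Auger et al. (2013) and Chen et al. (2024) analyze one search as its budget grows. Hubert et al. (2021) show that sampled improvement operators approach their exact counterparts as the number of samples grows. Grill et al. (2020) relate visit counts to regularized policy updates. Danihelka et al. (2022) obtain one-step improvement at small budgets, and Liu et al. (2026) study winner-based distillation in continuous control. Chang et al. (2026) show that a single random search can fail with a perfect model. Rates for lookahead policy iteration (Efroni et al., 2018) assume that the maximization can be carried out. **To our knowledge, no earlier work determines the iteration complexity when a fixed number of actions is drawn from the evolving policy.**

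**Policy gradient:** Multiplicative-weights and natural gradient updates converge at polynomial rates (Even-Dar et al., 2009; Agarwal et al., 2021), and geometrically with growing step sizes (Xiao, 2022). The closest lower bound is that of Li et al. (2023), who show that softmax policy gradient can take exponential time. We borrow their idea of a chain in which each optimal action is suppressed until the next state has been learned. Their theorem concerns one algorithm. Our Theorems 4.2 and 4.3 concern whole classes of operators.

**Selection and proposals:** The effect of rank-based selection on a distribution is classical (Goldberg & Deb, 1991; Ollivier et al., 2017). Mixing learned proposals with uniform samples, and training on the best sample, appears in Van de Wiele et al. (2020). Algorithm 1 is a version of that heuristic, and our contribution is its analysis.

## 4 Methodology

Section 4.1 defines the loop. Sections 4.2 and 4.3 establish its limits, and Section 4.4 gives the remedy. All proofs are in the appendices.

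### 4.1 Search Rules

A **search rule of width $m\ge2$** is a measurable map $w$ from $\mathbb R^m$ to probability vectors of length $m$. At every state, the loop draws $a_1,\dots,a_m$ independently from $\pi_k(\cdot\mid s)$ and sets
$$\pi_{k+1}(U\mid s)=\mathbb E\sum_{i=1}^m w_i\big(\hat Q_k(s,a_1),\dots,\hat Q_k(s,a_m)\big)\,\mathbf 1\{a_i\in U\}.\tag{2}$$
This is the exact minimizer of the expected cross-entropy distillation loss. Any internal randomness of the search is averaged into $w$. The rule may be tuned to $\gamma$, $\theta$ and the target accuracy, but it is the same at all states and iterations. We always have $\pi_{k+1}\le m\pi_k$.

Two classes of rules are of particular interest.

- A rule is **scale-free** if a positive affine transformation of the values leaves it unchanged. Min–max normalization produces such rules.
- A **rank rule** gives fixed weights $w_1,\dots,w_m$ to the best, ..., worst candidate, breaking ties uniformly. It is **monotone** if $w_1\ge\dots\ge w_m$. It is **improving** if (2) never lowers the mean critic value.

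Let $T_n$ be the least $k$ such that $\mathrm{err}_k\le\gamma^n$ on every instance with coverage $\theta$. The critic is exact unless stated otherwise. By (1), **$T_n$ is the cost of matching $n$ steps of policy iteration.** Statements about $T_n$ assume
$$n\ge4,\qquad\theta\le(2mnH)^{-4}.\tag{3}$$
Thus the initial probability of optimal actions need only be polynomially small. Taking $n=\lfloor H\rfloor$ gives lower bounds for reaching the constant error $1/4$.

### 4.2 Rules That Discard Poor Candidates

Suppose that $m-1$ candidates share one value and a single candidate has a lower value. For a scale-free rule, let $\omega$ be the weight of that candidate, averaged over its position.

**Theorem 4.1.** *Consider a scale-free rule.*

*(a) If $\omega=0$, then $T_n$ is at least a tower of $n-1$ twos.*

*(b) If $\lambda:=m\omega+m^2\theta<1$, then $T_n\ge(1+\log_m(1/\lambda))^{n-2}$.*

*The hard instance is deterministic, has $O(n)$ states, and offers at most two distinct choices per state.*

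Part (a) covers best-of-$m$ and elite selection. Both are improvement operators, so improvement at every step says almost nothing about speed.

### 4.3 The Best Possible Rule

A rule could protect rare actions by leaving some weight on poor candidates. The next theorem determines how much this can achieve. Put
$$\Gamma(n,m)=\frac n{m^2}+\sqrt{\frac nm}.$$

**Theorem 4.2.** *There is an absolute constant $C$ such that the following hold.*

*(a) Every improving rank rule satisfies*
$$T_n\ge\frac{e^{\Gamma(n,m)/17}}{8m^3}.\tag{4}$$
*Every monotone rank rule also satisfies $T_n\ge e^{n/(17m)}$.*

*(b) Some improving rank rule satisfies $T_n\le Cn^2m^2\ln(1/\theta)\,e^{C\Gamma(n,m)}$.*

*(c) Every scale-free rule satisfies (4) if the worst case also ranges over $\sqrt\theta$-accurate critics.*

When $\ln(1/\theta)$ is polynomial in $n$, **rank-based search can converge in polynomially many iterations exactly when $m=\Omega(n/\log^2n)$.** In that regime, for $1\ll m\ll n/\log n$, an optimal rule must give some worse candidate more weight than a better one.

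The mechanism is as follows. Suppose a rare action loses log-probability at rate $B$ while it looks poor, and regains it at rate $A$. Each state of a chain then multiplies the waiting time by $1+B/A$. The update is a polynomial of degree $m$, so Markov's inequality gives $A/B=O(m^2)$. Since the weights are probabilities, a ratio $A/B\gg m$ also forces exponentially small steps. These two constraints give the two terms of $\Gamma$.

Rules that use the scale of the values can reach constant accuracy in polynomial time. For example, $w_1(q_1,q_2)=\frac12+\frac\eta2(q_1-q_2)$ implements multiplicative weights. Nevertheless, no narrow rule inherits (1).

**Theorem 4.3.** *Let $\Lambda\ge1$, $0<\epsilon\le1/16$ and $\theta\le(32\Lambda m)^{-2}$. Suppose that an arbitrary search rule of width $m$ and an integer $T$ satisfy*
$$\mathrm{err}_T\le\epsilon+\Lambda\zeta$$
*for every instance with coverage $\theta$, every $\zeta\ge0$, and every $\zeta$-accurate critic. Then*
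$$8m^3T\ge\min\big\{e^{\Gamma(H,m)/27},\,2^J\big\},\qquad J=\left\lfloor\frac{\ln(1/(16\epsilon))}{\ln(32\Lambda)}\right\rfloor.$$

Taking $\epsilon=2^{-H}$ shows that **a guarantee with $T$ and $\Lambda$ polynomial in $H$, $\log(1/\epsilon)$ and $\log(1/\theta)$ requires $m=\Omega(H/\log^2H)$.**

### 4.4 Overall Framework: Anchored Search

> **Algorithm 1: Anchored search and distillation**
>
> **Input:** initial policy $\pi_0$ and width $m\ge3$.
>
> For $k=0,1,\dots$ and each state $s$:
> 1. Draw $m-1$ actions from $\pi_k(\cdot\mid s)$ and one from $\pi_0(\cdot\mid s)$, independently.
> 2. Select a candidate that maximizes $\hat Q_k(s,\cdot)$.
> 3. Let $\pi_{k+1}(\cdot\mid s)$ be the law of the selected action.

**Theorem 4.4.** *Let $0<\eta\le1/e$ and $L=1+\lceil\log_{m-1}(\theta^{-1}\ln(1/\eta))\rceil$.*

*(a) Under coverage $(\theta,\Delta)$ and with a $\zeta$-accurate critic, Algorithm 1 satisfies, for all $j\ge0$,*
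$$\mathrm{err}_{jL}\le\gamma^j+H(\Delta+\eta)+2H^2L\zeta.$$
*In particular, $T_n\le6n\log_m(1/\theta)$.*

*(b) Consider any procedure that, at each state, draws $m$ candidates from $\pi_0,\dots,\pi_k$, distills a distribution over them, and satisfies $\mathbb E_{a\sim\pi_{k+1}}Q_k(s,a)\ge V_k(s)$. It has $T_n\ge\frac{n-1}2\log_m(1/\theta)$.*

Suppose that $\pi_0$ satisfies policy regularity and the critic is exact. Taking $\Delta=\eta=\epsilon/(3H)$, three candidates reach error $\epsilon\le1/2$ in
$$O\big(H\log(1/\epsilon)\,[\log(1/\theta)+(1+\nu)\log(H/\epsilon)]\big)$$
iterations. The bound does not depend on the state space, so it applies to continuous Bayes-adaptive MDPs.

## 5 Evaluation

We evaluate existing designs analytically and report no experiments.

### 5.1 Visit Counts with Progressive Widening

Run Continuous BAMCP at depth one on a deterministic MDP, with $E$ simulations and widening exponent $\alpha\in(0,1)$. It selects actions by the score $\bar Q+c\sqrt{\ln N/N_a}$, where $\bar Q$ is the min–max normalized backed-up value. Its visit distribution is a scale-free rule of width $m=1+\lfloor(E-1)^\alpha\rfloor$.

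The first two simulations both add a candidate. A lone poor candidate therefore always competes with a candidate of normalized value one, and it is reselected only if $N_a\le c^2\ln E$. Hence $\omega\le(1+c^2\ln E)/E$. For large $E$ and $\theta\le E^{-2}$, Theorem 4.1(b) gives
$$T_n\ge\left(\frac{\ln\big(E/(2+c^2\ln E)\big)}{\ln m}\right)^{n-2}=\big(1/\alpha-o_E(1)\big)^{n-2}.$$
**The base of the exponential does not approach one as the budget grows.**

| Distillation target | Worst-case iterations for error $\gamma^n$ |
|---|---|
| Best candidate or elite set | at least a tower of height $n-1$ |
| Visit counts, widening exponent $\alpha$ | at least $(1/\alpha-o_E(1))^{n-2}$ |
| Optimal improving rank rule | $\exp(\Theta(\Gamma(n,m)))$, up to polynomial factors |
| Best candidate, with one draw from $\pi_0$ | $\Theta(n\log_m(1/\theta))$ |

### 5.2 Deeper Search and Scope

Insert $d_{\max}-1$ states with no effective choice between consecutive states of the hard chain. A search of depth $d_{\max}$ with exact leaf values then backs up exactly $Q_k$. Theorems 4.1 and 4.2(a) therefore hold with $\lceil n/d_{\max}\rceil\ge4$ in place of $n$, provided the root applies a rule of the stated class to those values.

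The lower bounds cover noise that only reweights sampled candidates. They do not cover noise that supplies new actions, rules that change during training, or generalization across actions. In particular, they do not apply to the SAC variant of BA-MCTS or to its implementation with an exploratory root proposal. Theorem 4.4 explains why such a proposal matters. Our upper bounds assume exact distillation, so they bound iterations and not sample complexity.

## 6 Conclusion

Consistency of a planner and improvement at every step do not ensure that search-based policy iteration converges at a useful rate. When the policy supplies all of its own candidates, a fixed rule needs width nearly linear in the horizon to recover the guarantee of policy iteration. One candidate from a fixed proposal reduces the required width to three. Extending the analysis to learned policies with finite data remains open.

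## Appendix A: Properties of Search Rules

Fix a state with policy $\pi$, critic $q$ and updated policy $\pi'$. Write $\|\cdot\|$ for the supremum norm on $[0,1]$. We use Markov's inequality: a real polynomial $P$ of degree at most $d$ satisfies $\|P'\|\le2d^2\|P\|$ (DeVore & Lorentz, 1993).

**Lemma A.1.** *Suppose that $q=y'$ on $U$ and $q=y<y'$ elsewhere. Then $\pi'$ is proportional to $\pi$ on $U$ and on $U^c$. Moreover, $\pi'(U)=g(\pi(U))$, where*
$$g(u)=\sum_{j=0}^m W_j\binom mju^j(1-u)^{m-j},\qquad W_j\in[0,1],\quad W_0=0,\quad W_m=1.$$
*For a scale-free rule, $g$ does not depend on $(y,y')$. If $q$ is constant, then $\pi'=\pi$.*

*Proof.* Condition on which candidates lie in $U$. The weights are then fixed, and each candidate has law $\pi(\cdot\mid U)$ or $\pi(\cdot\mid U^c)$. Let $W_j$ be the total weight in $U$, averaged over the patterns with $j$ candidates in $U$. The formula follows, and the last two claims are immediate. ∎

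We call $f(u)=g(u)-u$ the **response** of the rule. It satisfies $f(0)=f(1)=0$ and $\|f\|\le1$.

**Lemma A.2.** *For a rank rule, put $b_i(u)=\binom{m-1}iu^i(1-u)^{m-1-i}$ and $\phi=m\sum_{i=0}^{m-1}w_{i+1}b_i$. Then $g'=\phi$, so $g$ is strictly increasing. For every $q$:*

1. *$(\min\phi)\,\pi\le\pi'\le(\max\phi)\,\pi$.*
2. *$\pi'(q\ge y)=g(\pi(q\ge y))$, and likewise for $\{q>y\}$.*
3. *A level set of mass $p$, with mass $u$ strictly above it, receives mass $g(u+p)-g(u)$.*

*The rule is improving if and only if $f\ge0$.*

*Proof.* Give candidate $a$ the quantile $Z=\pi(q>q(a))+\xi\,\pi(q=q(a))$, where $\xi$ is independent and uniform on $[0,1]$. Then $Z$ is uniform, and sorting by $Z$ implements uniform tie-breaking. A candidate with $Z=u$ has rank $1+\mathrm{Bin}(m-1,u)$. Hence $d\pi'/d\pi(a)=\mathbb E[\phi(Z)\mid a]$, which gives 1–3 with $g(u)=\int_0^u\phi$.

If $f\ge0$, item 2 gives stochastic dominance, so the rule is improving. The converse follows by taking $q$ to be an indicator. ∎

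**Lemma A.3.** *For every response $f$ and every $T\ge1$,*
$$\|f'\|\le R\|f\|+1/T,\qquad R=\min\{2m^2,\ 4m\ln(8m^3T)\}.$$
*For a monotone rank rule, $f\ge0$ and $\|f'\|\le em\|f\|$.*

*Proof.* The bound with $2m^2$ is Markov's inequality. For the other bound, write
$$f(\sin^2(z/2))=\sum_{j=0}^mc_j\cos jz,$$
and note that $\cos jz$ is a polynomial of degree $j$ in $u=\sin^2(z/2)$. The Bernstein coefficients $W_j-j/m$ of $f$ lie in $[-1,1]$. For $\operatorname{Im}z=s$, this gives
$$|f(u)|\le(|u|+|1-u|)^m=\cosh^ms\le e^{ms^2/2}.$$
Shifting the Fourier integral to $s=j/m$ yields $|c_j|\le2e^{-j^2/(2m)}$.

Let $d^2=2m\ln(8m^3T)$. The terms with $j>d$ sum to a polynomial of norm at most $\varepsilon=2me^{-d^2/(2m)}$. Applying Markov's inequality to this tail and to the remaining terms gives
$$\|f'\|\le2\min(d,m)^2(\|f\|+\varepsilon)+2m^2\varepsilon\le2d^2\|f\|+1/T.$$

For a monotone rule, $W_j=w_1+\dots+w_j\ge j/m$, so all Bernstein coefficients of $f$ are nonnegative. Keeping only the term $j=1$ gives
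$$f(1/m)\ge(W_1-1/m)/e=f'(0)/(em).$$
Similarly, $f(1-1/m)\ge|f'(1)|/(em)$. Since $\phi(u)=m\,\mathbb E\,w_{1+\mathrm{Bin}(m-1,u)}$ is nonincreasing, $|f'|$ is largest at an endpoint. ∎

## Appendix B: Proof of the Lower Bounds

Section B.1 defines the hard instances, and Section B.2 shows how delays accumulate. Sections B.3–B.5 give three ways to extend an instance by one state. Section B.6 completes the proofs.

### B.1 Preamble and Definitions

A **chain** has decision states $1,\dots,M$, a scale $\sigma\in(0,1]$, and payoff functions $\rho_h:[0,1-\theta)\to[0,1)$. An absorbing state $\langle y\rangle$ pays $y$ at every step, and state $0$ is $\langle\sigma\rangle$. The action space is $[0,1]$, and $\pi_0$ is uniform. At state $h$:

- An action $a\ge1-\theta$ **continues**. It pays $0$ and moves to $h-1$.
- An action $a<1-\theta$ **stops**. It pays $y=\sigma\gamma^h\rho_h(a)$ and moves to $\langle y\rangle$.

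Continuing is optimal, so $V^*(h)=\sigma\gamma^h$ and the chain has coverage $\theta$.

Let $p_k^h$ be the probability of continuing at $h$ under $\pi_k$, and let $x_k^h=V_k(h)/(\sigma\gamma^h)$. In units of $\sigma\gamma^h$, continuing has value $x^{h-1}_k$ and stopping has value $\rho_h(a)$. The iterates at $h$ do not depend on higher states, so the chain can be designed one state at a time.

Fix a threshold $\delta\ge e^2\theta$. Set $t_0=0$, and let $t_h$ be the first $k$ with $p_k^h>\delta$. For $k<t_h$,
$$x_k^h\le\sup\rho_h+\delta,\qquad \mathrm{err}_k\ge\sigma\gamma^h(1-\sup\rho_h-\delta).\tag{5}$$

A **standard chain** has $M=n-1$, $\sigma=1$, $\delta=\sqrt\theta$ and $\rho_h\le(2h-1)\delta$. By (3), $2n\delta<1/H$. Hence, for $k<t_h$,
$$x^h_k\le2h\delta,\qquad\mathrm{err}_k>\gamma^n.\tag{6}$$
In particular, $t_h\le T_n$. This already holds for the chain truncated at $h$. We may assume that $T_n$ is finite, so each $t_h$ is finite when state $h+1$ is designed.

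### B.2 Base Step and Recursion

**Lemma B.1.** *Let $A,B\ge0$ and $T\ge1$, and suppose that all $t_h\le T$. Suppose that for each $0\le h<M$,*
$$p^{h+1}_{k+1}\le e^{-B}p^{h+1}_k\quad(k<t_h),\qquad p^{h+1}_{k+1}\le e^{A+1/T}p^{h+1}_k\quad(k\ge t_h).$$
*Then $A>0$ and $T\ge\max\{1,1/A\}\,(1+B/A)^{M-1}$.*

*Proof.* We have $p_k^{h+1}\le\theta$ for $k\le t_h$, so $t_{h+1}>t_h$. At iteration $t_{h+1}$,
$$2\le\ln(\delta/\theta)<-Bt_h+A(t_{h+1}-t_h)+1.$$
For $h=0$, this gives $A>0$ and $t_1\ge\max\{1,1/A\}$. For $h\ge1$, it gives $t_{h+1}\ge(1+B/A)t_h$. ∎

### B.3 Inductive Step: Constant Payoffs

Use the standard chain with $\rho_h\equiv(2h-1)\delta$. By (6), continuing at $h+1$ is strictly worse than stopping for $k<t_h$. Write $p_k=p_k^{h+1}$.

*Proof of Theorem 4.1.* Separate the event that exactly one candidate continues from the event that at least two do. For $k<t_h$, this gives
$$p_{k+1}\le m\omega p_k+m^2p_k^2.$$
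At all iterations, $p_{k+1}\le mp_k$.

If $\lambda<1$, induction gives $p_k\le\theta$ and $p_{k+1}\le\lambda p_k$ for $k<t_h$. Lemma B.1 with $A=\ln m$ and $B=\ln(1/\lambda)$ proves (b).

If $\omega=0$, then for $k\le t_h$,
$$p_k\le\theta(m^2\theta)^{2^k-1}\le\theta m^{1-2^k}.$$
Since $\delta/\theta\ge m$, exceeding $\delta$ takes more than $2^{t_h}$ further iterations. Thus $t_1\ge2$ and $t_{h+1}\ge2^{t_h}$, which proves (a). ∎

*Proof of Theorem 4.4(b).* For $k<t_h$, improvement forces $p_{k+1}\le p_k$. At all iterations, a union bound gives $p_{k+1}\le m\max_{j\le k}p_j$. Therefore $t_{h+1}-t_h\ge\log_m(\delta/\theta)=\frac12\log_m(1/\theta)$. Sum over $h$. ∎

### B.4 Inductive Step: A Perturbed Critic

For an arbitrary rule, let $f_y$ be its response to the pair of values $(0,y)$. Put $\beta(\sigma)=\sup_{0<y\le\sigma}\|f_y\|$.

**Lemma B.2.** *Let $\theta\le1/(2m^2)$ and $\rho_h\equiv0$. There is a $\delta\sigma$-accurate critic for which the two update inequalities of Lemma B.1 hold with*
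$$A=R\,\beta(\sigma),\qquad B=\beta(\delta\sigma)/2.$$

*Proof.* Choose $0<y\le\delta\sigma$ with $\|f_y\|\ge B$. Let $u$ maximize $|f_y|$, taking $u=1/2$ if $f_y=0$. Since $f_y$ vanishes at both endpoints, Markov's inequality gives
$$\min(u,1-u)\ge1/(2m^2)\ge\theta.$$

Consider state $h+1$ at an iteration $k<t_h$, and assume inductively that $p_k^{h+1}\le\theta$. By (5), all true action values lie in $[0,\delta\sigma]$. The critic may therefore report $y$ on any set $U$ and $0$ elsewhere.

The policy is atomless, because $\pi_k\le m^k\pi_0$. Choose $U$ of mass $u$ that excludes all continuing actions if $f_y(u)\ge0$, and includes all of them otherwise. By Lemma A.1, their mass is multiplied by $1-f_y(u)/(1-u)$ in the first case and by $1+f_y(u)/u$ in the second. Both factors are at most $1-\|f_y\|\le e^{-B}$.

For $k\ge t_h$, let the critic be exact. Stopping has value $0$, and continuing has some value $y'\in[0,\sigma]$. If $y'=0$, the policy is unchanged. Otherwise, the continuing mass is multiplied by at most $1+\|f'_{y'}\|$. By Lemma A.3, this is at most $e^{A+1/T}$. ∎

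### B.5 Inductive Step: A Ladder of Payoffs

Against a rank rule, no critic error is needed. The stopping payoffs can hold the continuing actions at an unfavorable quantile.

**Lemma B.3.** *Consider an improving rank rule with $T=T_n<\infty$, and put $\beta=\|f\|$. There is a standard chain for which, with the exact critic, the hypotheses of Lemma B.1 hold with $A=R\beta$ and $B=\beta/2$. For a monotone rule, $R$ may be replaced by $em$.*

*Proof.* The second update inequality holds on every chain, by Lemmas A.2(1) and A.3. We construct payoffs that give the first.

**Step 1: An unfavorable quantile.** Since $f\ge0$ and $f(1)=0$, some point has $f'\le-\beta$. Two applications of Markov's inequality give $\|f''\|\le4m^4\beta$. By (3), there is an interval $[u,u+\theta]\subseteq[0,1]$ on which
$$\phi=1+f'\le1-\beta/2.\tag{7}$$

**Step 2: The first state.** We maintain the property
$$0<x^h_0<x^h_1<x^h_2<\cdots.\tag{8}$$
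Take $\rho_1\equiv0$. Then $x_0^1=\theta$ and $x_{k+1}^1=g(x_k^1)$. Since $t_1$ is finite, $g(\theta)>\theta$. As $g$ is strictly increasing, (8) holds for $h=1$.

**Step 3: Prescribing the ranks.** Suppose that the states up to $h$ have been built, and put $t=t_h$. A rank rule sees only the order of the actions, so we prescribe that order first.

Start from the uniform law $\mu_0$. For $k<t$, choose a cut $\tau_k$ with $\mu_k([\tau_k,1-\theta))=u$. Rank the stopping actions so that larger $a$ is better. Insert the continuing actions, tied with each other, just below the stopping actions $a\ge\tau_k$. Let $\mu_{k+1}$ be the resulting update.

By Lemma A.2(3) and (7), each update multiplies the continuing mass by at most $1-\beta/2$. That mass thus stays at most $\theta$. The stopping mass is atomless and at least $1-\theta\ge u$, so the next cut exists. Moreover,
$$\mu_{k+1}([\tau_k,1-\theta))=g(u)\ge u,$$
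so we can choose $\tau_{k+1}\ge\tau_k$.

**Step 4: Realizing the ranks.** Put $\tau_{-1}=0$ and $x^h_{-1}=0$. Choose $\rho_{h+1}$ strictly increasing, such that:

- it maps $[\tau_{k-1},\tau_k)$ into $(x^h_{k-1},x^h_k)$ for $0\le k<t$;
- it maps $[\tau_{t-1},1-\theta)$ into $(x^h_{t-1},x^h_{t-1}+\delta)$.

This is possible by (8), and (6) gives $\rho_{h+1}\le(2h+1)\delta$. At each iteration $k<t$, the exact values induce the prescribed order. Hence $\pi_k(\cdot\mid h+1)=\mu_k$ for $k\le t$, which proves the first update inequality.

**Step 5: Restoring (8).** Lemma A.2(3) and the strict monotonicity of $g$ give $p_k^{h+1}>0$ for all $k$. Since the rule is improving,
$$x_{k+1}^{h+1}\ge x_k^{h+1}+p_{k+1}^{h+1}\,(x^h_{k+1}-x^h_k)>x_k^{h+1}.$$
Finally, $x_0^{h+1}\ge\theta x_0^h>0$. ∎

### B.6 Conclusion of the Proofs

*Proof of Theorem 4.2(a) and (c).* Let $T=T_n$. For (a), use Lemma B.3. For (c), use Lemma B.2 on the standard chain, where $\beta(\cdot)$ is constant because the rule is scale-free. In both cases, Lemma B.1 applies with $B/A=1/(2R)$ and gives
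$$\ln T\ge(n-2)\ln\Big(1+\frac1{2R}\Big)\ge\frac{n-2}{2R+1}\ge\frac n{6R}.$$
Put $X=\ln(8m^3T)$. The two bounds on $R$ give $X\ge n/(12m^2)$ and $X^2\ge n/(24m)$. Hence $\Gamma(n,m)\le12X+5X$, which is (4). For monotone rules, $R=em$ gives $\ln T\ge n/(17m)$. ∎

*Proof of Theorem 4.3.* Take $M=\lfloor H\rfloor$, $\delta=1/(32\Lambda)$ and $\sigma=\delta^j$ with $0\le j\le J$. Then $\sigma\ge16\epsilon$. Use the chain and critic of Lemma B.2, for which $\zeta=\delta\sigma$. For $k<t_h$, (5) gives
$$\mathrm{err}_k\ge\tfrac14\cdot\tfrac{31}{32}\,\sigma>\tfrac3{32}\,\sigma\ge\epsilon+\Lambda\zeta.$$
Thus $1\le t_h\le T$ for $1\le h\le M$, and Lemma B.1 applies at each of these scales.

Suppose first that $\beta(\delta^{j+1})\ge\beta(\delta^j)/2$ for some $j<J$. At that scale, $B/A\ge1/(4R)$. Since $M-1\ge H/2$, we obtain $\ln T\ge H/(10R)$. With $X$ as above, $X\ge H/(20m^2)$ and $X^2\ge H/(40m)$. Hence $\Gamma(H,m)\le27X$.

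Otherwise, $\beta(\delta^J)\le2^{-J}$. At scale $\delta^J$, Lemma B.1 then gives $T\ge1/A\ge2^J/(2m^2)$. ∎

## Appendix C: Proof of the Upper Bounds

### C.1 Matching One Step of Policy Iteration

**Lemma C.1.** *Let $F:[0,1]\to[0,1]$ be nondecreasing. Suppose that at every state and iteration:*

1. *$\mathbb E_{\pi_{k+1}}Q_k\ge V_k-2\zeta$;*
2. *$\pi_{k+1}(Q_k\ge y-2\zeta)\ge F(\pi_k(Q_k\ge y))$ whenever $G_s\subseteq\{Q_k\ge y\}$.*

*Suppose also that $\pi_t(G_s\mid s)\ge p$ for all $s$, and that the $L$-th iterate of $F$ satisfies $F^{\circ L}(p)\ge1-\eta$. Then*
$$\mathrm{err}_{t+L}\le\gamma\,\mathrm{err}_t+\Delta+\eta+2HL\zeta.$$

*Proof.* Iterating the Bellman operator of $\pi_{k+1}$ in condition 1 gives $V_{k+1}\ge V_k-2H\zeta$. Hence $Q_{k+1}\ge Q_k-2\gamma H\zeta$.

Fix $s$. For $k\ge t$, define
$$y_k=V^*(s)-\Delta-\gamma\,\mathrm{err}_t-2H\zeta(k-t),\qquad U_k=\{a:Q_k(s,a)\ge y_k\}.$$
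Since $Q_t\ge Q^*-\gamma\,\mathrm{err}_t$, we have $G_s\subseteq U_t$. Since $1+\gamma H=H$, we also have $\{Q_k\ge y_k-2\zeta\}\subseteq U_{k+1}$.

Thus every $U_k$ contains $G_s$, and $\pi_{k+1}(U_{k+1})\ge F(\pi_k(U_k))$. It follows that $\pi_{t+L}(U_{t+L})\ge1-\eta$. As values lie in $[0,1]$, we conclude that $V_{t+L}(s)\ge y_{t+L}-\eta$. ∎

### C.2 Proof of Theorem 4.4(a)

The true value of the selected action is within $2\zeta$ of the best candidate's value. Lemma C.1 therefore applies with $p=0$ and
$$F(u)=1-(1-u)^{m-1}(1-\theta).$$
By the choice of $L$,
$$1-F^{\circ L}(0)\le\exp\big(-\theta(m-1)^{L-1}\big)\le\eta.$$
Applying the lemma $j$ times gives the stated error bound.

For $T_n$, take $j=n+1$ and $\eta=\gamma^n/H^2$, so that $\gamma^{n+1}+H\eta=\gamma^n$. By (3), $\ln(1/\eta)\le1/\theta$ and $\log_m(1/\theta)\ge4$. Hence
$$L\le2+2\log_{m-1}(1/\theta)\le4.5\log_m(1/\theta),$$
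and $(n+1)L\le6n\log_m(1/\theta)$. ∎

### C.3 Proof of Theorem 4.2(b)

**Step 1: A polynomial concentrated on the top quantiles.** We construct a polynomial probability density $\psi$ on $[0,1]$ whose distribution function $\Psi$ satisfies
$$\Psi(p)-p\ge\tfrac1{28}\min\{d^2p,\,1-p\}.\tag{9}$$

If $m<80$, take $d=1$ and $\psi(u)=2(1-u)$. Then $\Psi(p)-p=p(1-p)$, and (9) holds.

Otherwise, let $d$ be an integer with $20\le d\le m/4$. Use the Jackson kernel
$$\mathcal J(u)=\Big(\frac{\sin dz}{\sin z}\Big)^4,\qquad u=\sin^2z,\quad 0\le z\le\pi/2.$$
It is a polynomial of degree $2d-2$ in $u$, and $\mathcal J(u)\le\min\{d^4,u^{-2}\}$. For $u\le d^{-2}$, we have $dz\le\pi/2$, so $\mathcal J(u)\ge(2/\pi)^4d^4\ge d^4/7$. Thus $d^2/7\le\int_0^1\mathcal J\le2d^2$.

The normalized density $\psi=\mathcal J/\int_0^1\mathcal J$ satisfies
$$\|\psi\|\le7d^2,\qquad\Psi(p)\ge\frac{\min\{d^2p,1\}}{14},\qquad1-\Psi(p)\le\frac{7(1-p)}{d^2p}.$$
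The second bound gives (9) for $p\le1/28$. For $p\ge1/28$, the third gives $\Psi(p)-p\ge(1-p)/2$.

**Step 2: Realizing it with nonnegative weights.** Write $\psi=\sum_i\psi_ib_i$ in the basis of Lemma A.2. If $m<80$, all $\psi_i$ are nonnegative. Otherwise, we bound them with the Bernstein–Durrmeyer operator (Derriennic, 1981); Vinayak et al. (2019) prove a related coefficient bound. Define
$$\mathcal D\chi=m\sum_ib_i\int_0^1b_i\chi.$$
This operator is self-adjoint on $L^2[0,1]$. With $I\sim\mathrm{Bin}(m-1,u)$, it maps $u^j$ to
$$\mathbb E\,\frac{(I+1)\cdots(I+j)}{(m+1)\cdots(m+j)}.$$
This is a polynomial of degree $j$ with leading coefficient $\prod_{l=1}^j\frac{m-l}{m+l}$. So $\mathcal D$ preserves the polynomials of degree at most $2d\le m/2$, and its eigenvalues there are these products. Since $\frac{m+l}{m-l}\le e^{4l/m}$, each eigenvalue is at least $e^{-16d^2/m}$.

We have $\|\psi\|_2^2\le\|\psi\|\le7d^2$. Hence $\psi=\mathcal D\chi$ for some $\chi$ with $\|\chi\|_2\le\sqrt7\,d\,e^{16d^2/m}$. As $\|mb_i\|_2\le\sqrt m$, Cauchy–Schwarz gives
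$$1+|\psi_i|\le1+\sqrt{7m}\,d\,e^{16d^2/m}\le m^2e^{16d^2/m}.$$

In both cases, set
$$\kappa=m^{-2}e^{-16d^2/m},\qquad w_{i+1}=(1-\kappa+\kappa\psi_i)/m.$$
These weights are nonnegative. They sum to one because $\int b_i=1/m$ and $\int\psi=1$. The resulting rank rule satisfies
$$\phi=1-\kappa+\kappa\psi\ge e^{-2\kappa},\qquad g(p)-p\ge\frac\kappa{28}\min\{d^2p,\,1-p\}.\tag{10}$$
In particular, it is improving.

**Step 3: Recovery time.** Iterate $g$ from $p=e^{-D}$, and note that $\kappa d^2\le1$. By (10), each step either multiplies $p$ by at least $e^{\kappa d^2/56}$ or multiplies $1-p$ by at most $e^{-\kappa/28}$. Since $p$ never decreases, the first case occurs at most $56D/(\kappa d^2)$ times. Therefore $p\ge1-\eta$ after
$$\Big\lceil\frac{56D}{\kappa d^2}+\frac{28\ln(1/\eta)}\kappa\Big\rceil$$
steps.

**Step 4: Summing the recovery times.** By (10) and Lemma A.2(1), $\pi_t(G_s\mid s)\ge\theta e^{-2\kappa t}$. Apply Lemma C.1 repeatedly with $F=g$, $\Delta=\zeta=0$ and $\eta=\gamma^n/H^2$. This gives iteration counts $k_0=0,k_1,\dots$, independent of the instance, such that $\mathrm{err}_{k_{j+1}}\le\gamma\,\mathrm{err}_{k_j}+\eta$ and
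$$k_{j+1}\le\Big(1+\frac{112}{d^2}\Big)k_j+1+\frac{56}\kappa\ln\frac1{\theta\eta}.$$
Thus $\mathrm{err}_{k_{n+1}}\le\gamma^n$. Since $\ln(1/\eta)\le n+\ln(1/\theta)$,
$$T_n\le k_{n+1}\le Cn^2m^2\ln(1/\theta)\,\exp\Big(\frac{112n}{d^2}+\frac{16d^2}m\Big).$$

For $m<80$, the exponent is $O(n)=O(n/m^2)$. For $m\ge80$, choose
$$d=\max\big\{20,\ \lfloor\min\{m/4,(nm)^{1/4}\}\rfloor\big\}.$$
The exponent is then $O(1+n/m^2+\sqrt{n/m})$, which proves the claim. ∎
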